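# Invariant minimax covariance estimation under unit groups of matrix algebras and their commutator subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a $p\times p$ normal covariance matrix under the Stein loss, with $n\ge p$ degrees of freedom. Tsukuma (2014) proved minimaxity of a James–Stein type estimator which is invariant under the commutator subgroup of the triangular group. We replace the triangular matrices by an arbitrary real matrix algebra, whose group of units need not be solvable, amenable or reductive. For this group and its commutator subgroup we find the exact minimax risk among invariant estimators, an explicit estimator attaining it, and least favorable priors. This decides when an invariant estimator can be minimax among all estimators. For the complex Wishart distribution, the exact invariant minimax risk is obtained for every complex algebraic group.

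*Keywords:* Commutator subgroup; Covariance matrix; Hunt–Stein theorem; Least favorable prior; Stein's loss; Wishart distribution.

## 1. Introduction

Let the rows of an $n\times p$ matrix $Y$ be independent $N_p(0,\Sigma)$ vectors, where $n\ge p$ and $\Sigma$ is positive definite, and put $S=Y^tY$. An estimator $\delta=\delta(S)$ takes positive definite values. Its risk $R(\delta,\Sigma)$ is the expectation of the Stein loss

$$L(\delta,\Sigma)=\operatorname{tr}\Sigma^{-1}\delta-\log|\Sigma^{-1}\delta|-p.\tag{1.1}$$

We call $\delta$ invariant under a matrix group $\mathcal H$ if $\delta(A^tSA)=A^t\delta(S)A$ for all $A\in\mathcal H$. In this convention, the usual lower triangular transformations correspond to upper triangular $A$.

James and Stein [7] found the best triangular invariant estimator. Its constant risk

$$R_0=\sum_{i=1}^p\log(n+p-2i+1)-e_{n,p},\qquad e_{n,p}=\sum_{i=1}^pE\log\chi^2_{n-i+1},$$

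is the minimax risk by the Hunt–Stein theorem [8]. Tsukuma [17] studied the larger class of estimators invariant under the commutator subgroup of the triangular group. He proved minimaxity through a least favorable sequence of priors and found improvements within that class. Least favorable sequences are also given in [19,12]. For related results, see [15,3] on orthogonal invariance, [18] on block decompositions and [4] on Kronecker models.

The Hunt–Stein theorem gives no information about nonamenable groups. These arise as soon as we allow arbitrary changes of coordinates within a set of two or more variables. Full linear invariance excludes minimaxity for $p\ge2$, whereas it is a useful reduction in Loh's [10] two-sample problem. We determine its exact cost for every group obtained as follows.

Let $\mathcal A$ be a *matrix algebra*, that is, a linear space of real $p\times p$ matrices which contains $I_p$ and is closed under multiplication. Let $\mathcal G$ be the group of its invertible elements and $\mathcal G^{(1)}$ the commutator subgroup of $\mathcal G$. For subspaces $U,V$ of $\mathbb R^p$, write

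$$\mathcal R(U,V)=\{A: AU=\{0\},\ A\mathbb R^p\subset V\}.$$

An index $k\in\{1,\dots,p-1\}$ is *tied* if $\mathcal R(U,V)\subset\mathcal A$ for some $U,V$ with $\dim U<k<\dim V$. Otherwise it is *free*. Cutting $\{1,\dots,p\}$ between $k$ and $k+1$ for every free $k$ produces intervals, which we call *runs*. Define

$$c_i=n+p-a-b\quad\text{for $i$ in the run }\{a+1,\dots,b\},\qquad R_c=\sum_{i=1}^p\log c_i-e_{n,p}.\tag{1.2}$$

Thus $c_i$ is the average of the James–Stein constants $n+p-2j+1$ over the run containing $i$.

Our main result, Theorem 3.2, states that $R_c$ is the minimax risk among $\mathcal G$-invariant estimators, and also among $\mathcal G^{(1)}$-invariant estimators, for all $n\ge p$. The triangular algebra gives the minimaxity theorem of [17]. For block diagonal matrices, an invariant minimax estimator exists exactly when no block has more than $(p+1)/2$ variables. The same inequality occurs in the temperedness criterion of Benoist and Kobayashi [1]. That criterion suggested our question, but it is not used in the proofs.

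Section 2 constructs the estimator, and Section 3 gives the priors and the main theorem. Section 4 treats strict improvement. Section 5 covers all complex algebraic groups in the complex Wishart model, and Section 6 records what is not settled.

## 2. A James–Stein type estimator for a matrix algebra

A subspace $U$ is *stable* if $AU\subset U$ for all $A\in\mathcal A$. If $\mathcal R(U,V)\subset\mathcal A$, every stable subspace lies in $U$ or contains $V$. Hence the dimension of a stable subspace is never tied. The first lemma accounts for all the free indices.

**Lemma 2.1.** *If $k$ is free, at least one of the following holds.*

(a) *Some stable subspace has dimension $k$.*

(b) *There are stable $U,V$ with $\dim U\le\dim V$ such that $\dim(U\cap V)<k<\dim U$ or $\dim V<k<\dim(U+V)$.*

(c) *There are stable $U\subset V$ with $\dim U<k<\dim V$, and a linear map $J$ on $V/U$ which commutes with $\mathcal A$ and satisfies $J^2=-I$.*

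(d) *There are stable $U\subset V$ with $\dim U<k<\dim V$, and stable $U'\subset V'$ with $V\subset U'$ or $V'\subset U$, such that $V/U$ and $V'/U'$ are isomorphic $\mathcal A$-modules.*

**Proof.** Suppose that all four fail. By the failure of (a) and (b), the stable subspaces of dimension below $k$ are closed under sums, and those of dimension above $k$ are closed under intersections. Let $U_0$ be the largest of the former and $V$ the smallest of the latter, and put $U=U_0\cap V$. Every proper stable subspace of $V$ lies in $U$, so $V/U$ is simple. Extend $U\subset V$ to a composition series of $\mathbb R^p$.

By Schur's lemma and Frobenius' theorem, the endomorphisms of $V/U$ form the reals, the complex numbers or the quaternions. Since (c) fails, they form the reals. Since (d) fails, no other composition factor is isomorphic to $V/U$. The density theorem [9, Chapter XVII] therefore shows that every linear map on $V/U$ is induced by an element of $\mathcal A$ which vanishes on the other factors.

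Choose such an element $A$ inducing a rank one idempotent. It has the simple eigenvalue $1$, and its other eigenvalues are $0$. Hence $A^p=xy^t$ with $y^tx=1$. As $A^p$ is nonzero on $V/U$, we have $x\in V\setminus U$, and so $\mathcal Ax=V$.

The stable subspace $U_1=\{z:y^t\mathcal Az=0\}$ does not contain $x$. It therefore does not contain $V$, and $\dim U_1<k$. The linear span of $\mathcal Axy^t\mathcal A$ is $\mathcal R(U_1,V)$, so $k$ is tied. □

We need a form of the Stein–Haff identity [5,14]. Give the symmetric $n\times n$ matrices the inner product $\langle H,H'\rangle=\operatorname{tr}HH'$, and put

$$Z=Y\Sigma^{-1}Y^t,\qquad \partial_H\Phi(Y)=\frac{d}{ds}\Phi(e^{sH}Y)\Big|_{s=0},\qquad \operatorname{div}\Phi=\sum_H\langle H,\partial_H\Phi\rangle,$$

where the sum is over an orthonormal basis. Suppose that $\Phi$ is symmetric, bounded and smooth on the matrices of full column rank, and that each $\partial_H\Phi$ is bounded by a polynomial in $\|Y\|$. Differentiating the density of $e^{sH}Y$ gives

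$$E[\partial_H\Phi]=E[\Phi\,(\operatorname{tr}HZ-p\operatorname{tr}H)].$$

Taking the inner product with $H$ and summing, we obtain

$$E\operatorname{tr}\Phi Z=E[p\operatorname{tr}\Phi+\operatorname{div}\Phi].\tag{2.1}$$

**Lemma 2.2.** *Let $M(Y)$ be a smooth symmetric $n\times n$ matrix function. Assume that, for every $H$, $\partial_HM$ is polynomially bounded and $\langle H,\partial_HM\rangle\ge0$. Let $l_1\ge\dots\ge l_n$ be its eigenvalues, with orthonormal eigenvectors $h_a$, and suppose that $l_k>l_{k+1}$ almost surely. Then $\Pi=\sum_{a\le k}h_ah_a^t$ satisfies*

$$E\operatorname{tr}\Pi Z\ge pk+E\sum_{a\le k<b}\kappa_{ab},\qquad \kappa_{ab}=\frac{\langle H_{ab},\partial_{H_{ab}}M\rangle}{l_a-l_b},$$

*where $H_{ab}=(h_ah_b^t+h_bh_a^t)/\sqrt2$.*

**Proof.** The sum $F$ of the $k$ largest eigenvalues is convex and Lipschitz. Where $l_k>l_{k+1}$, it is smooth with gradient $\Pi$. Its Hessian there has eigenvalue $(l_a-l_b)^{-1}$ on $H_{ab}$ for $a\le k<b$, and vanishes on the orthogonal complement of these matrices.

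Let $F_\tau$ be the convolution of $F$ with a smooth probability density supported in a ball of radius $\tau$ about zero. Then $\Phi_\tau=\nabla F_\tau(M)$ is uniformly bounded, has trace $k$, and satisfies (2.1). Computing its divergence in an eigenbasis of the positive semidefinite Hessian of $F_\tau$ shows that $\operatorname{div}\Phi_\tau\ge0$. As $\tau\to0$, almost surely $\Phi_\tau\to\Pi$ and $\operatorname{div}\Phi_\tau\to\sum\kappa_{ab}$. Apply dominated convergence on the left of (2.1) and Fatou's lemma on the right. □

Let $P_U$ denote the orthogonal projection onto $YU$. Direct differentiation gives

$$\partial_HP_U=P_UH(I-P_U)+(I-P_U)HP_U.\tag{2.2}$$

In particular $\langle H,\partial_HP_U\rangle\ge0$. Both facts also hold for a complex subspace $U$, with $P_U$ the Hermitian projection.

**Lemma 2.3.** *For each free $k$ there is an orthogonal projection $\Pi_k(Y)$ of rank $k$, with range in $Y\mathbb R^p$, such that*

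$$E\operatorname{tr}\Pi_kZ\ge k(n+p-k)\quad\text{for all }\Sigma.\tag{2.3}$$

*It is defined outside an invariant null set and satisfies $\Pi_k(OYA)=O\Pi_k(Y)O^t$ for orthogonal $O$ and $A\in\mathcal G$. The constructions in cases* (b)–(d) *make (2.3) strict.*

**Proof.** *Case* (a). Take $\Pi_k=P_U$, where $U$ is stable of dimension $k$. By (2.2), $\operatorname{div}P_U=k(n-k)$, so (2.1) gives equality in (2.3).

In cases (b) and (c) we apply Lemma 2.2 to a sum $M=P_1+P_2$ of two projections, each unchanged by $Y\to YA$. It suffices to show $\sum\kappa_{ab}>k(n-k)$. With entries taken in the basis $(h_a)$, (2.2) yields

$$(l_a-l_b)\kappa_{ab}=l_a+l_b-2\sum_{j=1}^2\Big\{(P_j)_{aa}(P_j)_{bb}+\operatorname{Re}\big[(P_j)_{ab}^2\big]\Big\}.\tag{2.4}$$

For $2\ge l>l'\ge0$, write

$$\kappa(l,l')=\frac{l+l'-ll'}{l-l'}=1+\frac{l'(2-l)}{l-l'}\ge1.$$

*Case* (b). Take $M=P_U+P_V$, and put $s=\dim U-\dim(U\cap V)$. The principal angle decomposition splits $\mathbb R^n$ orthogonally into

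- the spaces $YU\cap YV$, $YV\cap(YU)^\perp$ and $(YU+YV)^\perp$, on which $M$ equals $2$, $1$ and $0$;
- $s$ planes, on which $M$ has eigenvalues $1\pm\rho_i$.

The $\rho_i$ are sample partial canonical correlations. They are almost surely distinct and in $(0,1)$, so $l_k>l_{k+1}$.

If $l_a\ne1$, both projections have $a$th diagonal entry $l_a/2$. For $a\le k<b$, at least one of $l_a,l_b$ differs from $1$. The off-diagonal entries vanish unless $h_a,h_b$ belong to the same plane, in which case their squares equal $l_al_b/4$. Thus (2.4) gives $\kappa_{ab}=\kappa(l_a,l_b)$, except that $\kappa_{ab}=\rho$ when $(l_a,l_b)=(1+\rho,1-\rho)$.

Match each exceptional pair $(a,b)$ with $(a,k+1)$ if $k<\dim U$, and with $(k,b)$ if $k>\dim V$. The matched pairs are distinct and are not exceptional. The eigenvalues of a matched pair are $(1+\rho,1+\sigma)$ or $(1-\sigma,1-\rho)$ with $0<\sigma<\rho$. Its contribution is therefore

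$$\frac{1-\rho\sigma}{\rho-\sigma}\ge\frac1\rho.$$

There is at least one exceptional pair, and $\rho+1/\rho>2$. Hence $\sum\kappa_{ab}>k(n-k)$.

*Case* (c). Let $V^+$ be the inverse image, in the complexification of $V$, of the $\sqrt{-1}$-eigenspace of $J$. Take $M=P_{V^+}+\overline{P_{V^+}}$. It equals $2$ on $YU$ and $0$ on $(YV)^\perp$, and its other eigenvalues lie in $(0,2)$.

These other eigenvalues are almost surely distinct. Their discriminant is rational in $S$, so one example suffices. Choose $S$ to make representatives of a basis $(z_j,Jz_j)_j$ of $V/U$ orthogonal to each other and to $U$. The eigenvalues are then $2\cos^2\theta_j$ and $2\sin^2\theta_j$, where $\tan\theta_j$ is the freely chosen ratio of the two lengths.

In a real eigenbasis of $M$, both projections have diagonal entries $l_a/2$ and purely imaginary off-diagonal entries. Hence $\kappa_{ab}\ge\kappa(l_a,l_b)\ge1$, and $\kappa_{k,k+1}>1$.

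*Case* (d). Put $u=\dim U$, $m=\dim V-u$ and $j=k-u$. Let the columns of $C$ and $C'$ represent corresponding bases of $V/U$ and $V'/U'$. Define

$$N=(I-P_U)YC,\qquad Q=C'^tY^t(I-P_{U'})YC'.$$

Under $Y\to YA$ these become $N\bar A$ and $\bar A^tQ\bar A$, where $\bar A$ is the matrix induced on both quotients. So $NQ^{-1}N^t$ is unchanged. Let $\Pi'$ project onto its first $j$ eigenvectors, and set $\Pi_k=P_U+\Pi'$.

In a $\Sigma$-orthonormal basis adapted to $U\subset V\subset\mathbb R^p$, the data form independent standard normal blocks $Y_1,Y_2,Y_3$, and $Z=\sum Y_iY_i^t$. If $V'\subset U$, then $Q$ is a function of $Y_1$. If $V\subset U'$, then $Q$ is a function of $Y_3^t(I-P_V)Y_3$, which is independent of $(Y_1,Y_2,P_VY_3)$. In both cases,

$$\Pi'Y_1=0,\qquad E\operatorname{tr}\Pi'Y_3Y_3^t=j(p-u-m).$$

Given $(Y_1,Q)$, the matrix $\tilde Y=NQ^{-1/2}$, written in an orthonormal basis of $(YU)^\perp$, is an $(n-u)\times m$ normal sample. Its matrix $Z$ is the compression of $Y_2Y_2^t$ to $(YU)^\perp$. Apply Lemma 2.2 to $M=\tilde Y\tilde Y^t$, whose nonzero eigenvalues are almost surely distinct. Here $\partial_HM=HM+MH$, so $\kappa_{ab}=(l_a+l_b)/(l_a-l_b)$, as in [14,3]. Therefore

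$$E\operatorname{tr}\Pi'Y_2Y_2^t>j(n-u+m-j).$$

Adding these terms to $E\operatorname{tr}P_UZ=u(n+p-u)$ proves (2.3) with strict inequality. □

Put $d_i=1/c_i$. Then $d_{k+1}-d_k$ is positive for free $k$ and zero for tied $k$. Define

$$\delta^{\mathcal A}=Y^t\Psi Y,\qquad \Psi=d_pI_n-\sum_{k\text{ free}}(d_{k+1}-d_k)\Pi_k,\tag{2.5}$$

with $\delta^{\mathcal A}=S/n$ on the exceptional null set. The projections need not be nested, so each can be chosen separately. By Lemma 2.3, $\delta^{\mathcal A}$ depends only on $S$ and is $\mathcal G$-invariant. It is positive definite because $\Psi\ge d_1I_n$.

**Proposition 2.4.** *For every $\Sigma$, $R(\delta^{\mathcal A},\Sigma)\le R_c$.*

**Proof.** By (2.3) and summation by parts,

$$E\operatorname{tr}\Sigma^{-1}\delta^{\mathcal A}=E\operatorname{tr}\Psi Z\le\sum_id_i(n+p-2i+1)=p.$$

The restriction of $\Psi$ to $Y\mathbb R^p$ is

$$\Psi_0=d_1I+\sum_k(d_{k+1}-d_k)(I-\Pi_k).$$

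By Ky Fan's inequality [11], the eigenvalues of a sum of symmetric matrices are majorized by the sum of their ordered eigenvalue vectors. Thus the eigenvalues of $\Psi_0$ are majorized by $(d_1,\dots,d_p)$. Concavity of the logarithm gives $\log|\Psi_0|\ge\sum\log d_i$. Finally, $|\delta^{\mathcal A}|=|S||\Psi_0|$ and $E\log|\Sigma^{-1}S|=e_{n,p}$. □

## 3. Least favorable priors and minimaxity

We combine truncated invariant priors, as in [17,19], with a limit in which the population eigenvalues become infinitely dispersed. Such limits were used for orthogonally invariant estimators by Takemura and Sheena [16].

Let $\mathcal T$ be the group of upper triangular matrices with positive diagonal. Write its elements as $T=\Delta N$, where $\Delta=\operatorname{diag}(t_i)$ and $N$ has unit diagonal. The measure $\mu(dT)=\prod(dt_i/t_i)\,dN$ is left invariant. Put

$$F_r=\{T:|\log t_i|\le r\text{ for all }i,\ |N_{ij}|\le e^{3r(j-i)}\text{ for }i<j\}.$$

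Given invertible matrices $G_\varepsilon$, let $\pi_{r,\varepsilon}$ be the law of $\Sigma=(\Theta G_\varepsilon)^t(\Theta G_\varepsilon)$, where $\Theta$ follows $\mu$ restricted to $F_r$ and normalized. Denote the standard unit vectors by $e_1,\dots,e_p$.

**Lemma 3.1.** *Declare any set of indices to be tied, and define $R_c$ by (1.2). Suppose that a group $\mathcal H$ satisfies the following condition.*

(C) *For each $T\in\mathcal T$ and each tied $k$, there are orthogonal matrices $O_\varepsilon$, defined for small $\varepsilon$, such that $(TG_\varepsilon)^{-1}O_\varepsilon(TG_\varepsilon)\in\mathcal H$ and $O_\varepsilon e_k\to e_{k+1}$ as $\varepsilon\to0$.*

*Then, with the infimum taken over $\mathcal H$-invariant estimators,*

$$\liminf_{r\to\infty}\ \liminf_{\varepsilon\to0}\ \inf_\delta\int R(\delta,\Sigma)\,\pi_{r,\varepsilon}(d\Sigma)\ge R_c.$$

**Proof.** Let $B\in\mathcal T$ be the Bartlett factor, so that $B^tB\sim W_p(n,I_p)$. Then

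$$E\,BB^t=C_0=\operatorname{diag}(n+p-2i+1),\qquad E\log|BB^t|=e_{n,p}.$$

Given $\Theta$, we may take $S=X^tX$ with $X=B\Theta G_\varepsilon$. For arbitrary invariant estimators $\delta_\varepsilon$, define $\Psi_\varepsilon(T)$ by

$$\delta_\varepsilon(X^tX)=X^t\Psi_\varepsilon(T)X,\qquad X=TG_\varepsilon.$$

The loss is then $\ell(\Psi_\varepsilon(B\Theta),B)$, where

$$\ell(\Psi,B)=\operatorname{tr}\Psi BB^t-\log|\Psi BB^t|-p\ge0.$$

Fix $\eta\in(0,1)$ and a compact $K\subset\mathcal T$ with $E[BB^t1_K(B)]\ge(1-\eta)C_0$. The function $\Lambda(\Psi)=E[\ell(\Psi,B)1_K(B)]$ is nonnegative and continuous, and its sublevel sets in the positive definite cone are compact. Let

$$F_r^-=\{T:B^{-1}T\in F_r\text{ for all }B\in K\}.$$

Substituting $T=B\Theta$ and using left invariance and $\ell\ge0$, we get

$$\int R(\delta_\varepsilon,\Sigma)\,\pi_{r,\varepsilon}(d\Sigma)\ge\frac1{\mu(F_r)}\int_{F_r^-}\Lambda(\Psi_\varepsilon(T))\,\mu(dT).\tag{3.1}$$

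If $B^{-1}=\Delta_0N_0$, then $B^{-1}T=(\Delta_0\Delta)(\Delta^{-1}N_0\Delta)N$. Uniformly over $B\in K$ and $T\in F_r$, the entries of $\Delta^{-1}N_0\Delta$ are $O(e^{2r})$. So multiplication by $B^{-1}$ changes $\log t_i$ by $O(1)$ and $N_{ij}$ by $O(e^{-r}e^{3r(j-i)})$. It follows that

$$\liminf_{r\to\infty}\mu(F_r^-)/\mu(F_r)\ge1.\tag{3.2}$$

Now fix $T$. The element of $\mathcal H$ in (C) fixes $X^tX$, so invariance gives $O_\varepsilon^t\Psi_\varepsilon(T)O_\varepsilon=\Psi_\varepsilon(T)$. Hence every positive definite limit point $\Psi$ of $\Psi_\varepsilon(T)$ has $\Psi_{kk}=\Psi_{k+1,k+1}$ for all tied $k$. Such a matrix satisfies $\operatorname{tr}\Psi C_0=\operatorname{tr}\Psi C$, where $C=\operatorname{diag}(c_i)$.

Put $\alpha=P(B\in K)$ and $e_K=E[\log|BB^t|\,1_K(B)]$. Then

$$\Lambda(\Psi)\ge(1-\eta)\operatorname{tr}\Psi C-\alpha(\log|\Psi|+p)-e_K\ge\alpha\log\big|(1-\eta)C/\alpha\big|-e_K.$$

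Since the sublevel sets are compact, the last expression is also a lower bound for $\liminf_\varepsilon\Lambda(\Psi_\varepsilon(T))$.

Choose $\delta_\varepsilon$ within $\varepsilon$ of the infimum in the statement. Apply Fatou's lemma in (3.1), and then (3.2). Letting $K\uparrow\mathcal T$ and $\eta\to0$ completes the proof. □

**Theorem 3.2.** *Let $n\ge p$, let $\mathcal A$ be any real matrix algebra, and let $\mathcal H$ be any group with $\mathcal G^{(1)}\subset\mathcal H\subset\mathcal G$. Under the loss (1.1),*

$$\inf_{\delta\ \mathcal H\text{-invariant}}\ \sup_\Sigma R(\delta,\Sigma)=\sup_\Sigma R(\delta^{\mathcal A},\Sigma)=R_c.$$

*There is an $\mathcal H$-invariant estimator which is minimax among all estimators if and only if $\mathcal A$ contains no space $\mathcal R(U,V)$ with $\dim V\ge\dim U+2$.*

**Proof.** By Proposition 2.4, the first assertion follows once (C) is verified for $\mathcal G^{(1)}$. For each tied $k$, fix a pair $U,V$ as in the definition of a tied index. Let $\mathcal E_j=\operatorname{span}(e_1,\dots,e_j)$. Choose an invertible $G$ which maps each of these finitely many subspaces to a complement of $\mathcal E_j^\perp$, where $j$ is its dimension. Almost every $G$ has this property. Set

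$$G_\varepsilon=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^p)\,G.$$

A complement of $\mathcal E_j^\perp$ is the graph of a linear map from $\mathcal E_j$ to $\mathcal E_j^\perp$. The diagonal scaling multiplies each entry of this map by a positive power of $\varepsilon$. Also $T\mathcal E_j=\mathcal E_j$. Thus, for $X=TG_\varepsilon$, we have $XU\to\mathcal E_{\dim U}$ and $XV\to\mathcal E_{\dim V}$. Since $\mathcal E_{\dim V}+\mathcal E_{\dim U}^\perp=\mathbb R^p$, the intersections converge as well:

$$W_\varepsilon=XV\cap(XU)^\perp\longrightarrow\operatorname{span}(e_i:\dim U<i\le\dim V).$$

Let $O$ be orthogonal and equal to the identity on $W_\varepsilon^\perp$. Then $X^{-1}OX-I\in\mathcal R(U,V)$, so $X^{-1}OX\in\mathcal G$. The rotation group of $W_\varepsilon$ is the commutator subgroup of its orthogonal group, so rotations give elements of $\mathcal G^{(1)}$. Choose unit vectors in $W_\varepsilon$ tending to $e_k$ and $e_{k+1}$, and a rotation taking the first to the second. This proves (C), and shows that the priors $\pi_{r,\varepsilon}$ are least favorable for the invariant problem.

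Lemma 3.1 with the trivial group and no ties shows that every estimator has maximum risk at least $R_0$. The James–Stein estimator attains this bound. By strict concavity of the logarithm, $R_c=R_0$ exactly when no index is tied. □

**Example 3.3 (triangular matrices).** Every $\mathcal E_k$ is stable, so every index is free. With $\Pi_k=P_{\mathcal E_k}$, (2.5) is the James–Stein estimator, and we recover the minimaxity theorem of [17].

**Example 3.4 (sets of variables).** Let $\mathcal A$ consist of the block diagonal matrices with block sizes $p_1\ge\dots\ge p_m$. A nonzero $\mathcal R(U,V)$ lies in $\mathcal A$ exactly when $V$ and $U^\perp$ lie in one common block. So $k$ is tied exactly when $p-p_1<k<p_1$.

If $2p_1\le p+1$, the estimator (2.5) is minimax and is invariant under all linear changes of coordinates within the blocks. Otherwise, with $q=2p_1-p$, the cost of this invariance is

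$$R_c-R_0=\sum_{i=1}^q\log\frac{n}{n+q-2i+1}>0.$$

**Example 3.5 (longitudinal data).** Suppose that $a\ge2$ responses are recorded at each of $b\ge2$ times. Causal linear filters form the block triangular algebra. Its runs are the $b$ blocks, so no invariant estimator is minimax.

Causal filters that do not vary with time form the block triangular Toeplitz algebra. Its rank one elements are supported in the corner block. Hence a nonzero $\mathcal R(U,V)\subset\mathcal A$ has $\dim V\le a\le\dim U$. No index is tied, and (2.5) is minimax, although the group is neither amenable nor reductive.

## 4. Improvement under the commutator subgroup

Tsukuma [17] improved on the James–Stein estimator within the class invariant under the commutator subgroup. The next theorem gives such an improvement for general algebras. The logarithmic shrinkage in its proof goes back to Dey and Srinivasan [3].

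**Theorem 4.1.** *In the setting of Theorem 3.2, suppose that at least two indices are free. Then some $\mathcal G^{(1)}$-invariant estimator has risk strictly below $R_c$ at every $\Sigma$.*

**Proof.** If (2.5) uses one of the cases (b)–(d), then $\delta^{\mathcal A}$ itself has this property by Lemma 2.3.

Suppose next that only case (a) is used, but that the chosen subspaces are not nested. Then $\operatorname{tr}\Pi_j\Pi_k<j$ for some $j<k$, and expanding the square gives $\operatorname{tr}\Psi_0^2<\sum d_i^2$. The eigenvalues of $\Psi_0$ are therefore not a permutation of the $d_i$, and the determinant inequality in Proposition 2.4 is strict.

There remains a stable chain $\{0\}=U_0\subset\dots\subset U_m=\mathbb R^p$ with $m\ge3$, whose steps are the runs. Let $p_j$ be the length of the $j$th run and $\gamma_j$ the value of $c_i$ on it. Let the columns of $C_j$ represent a basis of $U_j/U_{j-1}$, and put

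$$Q_j=P_{U_j}-P_{U_{j-1}},\qquad z_j=\log|C_j^tY^tQ_jYC_j|.$$

An element of $\mathcal G^{(1)}$ has determinant one on each quotient, so it leaves $z=(z_1,\dots,z_m)$ unchanged. The sum $z_1+\dots+z_j$ is the log Gram determinant of $Y(C_1,\dots,C_j)$, whence $\partial_Hz_j=2\operatorname{tr}HQ_j$. With $\tau=c_1^{-2}$, define

$$\delta=\sum_j\frac{1-g_j(z)}{\gamma_j}\,Y^tQ_jY,\qquad g_j(z)=\frac{\tau\gamma_jz_j}{p_j(1+\|z\|^2)}.$$

Since $p\operatorname{tr}Q_j+\operatorname{div}Q_j=p_j\gamma_j$, identity (2.1) gives

$$R(\delta,\Sigma)-R_c=\sum_jp_j\,E\Big[-g_j-\log(1-g_j)-\frac2{\gamma_j}\frac{\partial g_j}{\partial z_j}\Big].$$

Here $|g_j|\le1/2$, so $-g_j-\log(1-g_j)\le g_j^2$. The difference is therefore at most

$$E\,\frac{\tau-2\tau(m-2)}{1+\|z\|^2}<0.\qquad\square$$

## 5. Algebraic groups in the complex case

Now let $Y$ be complex, with density proportional to $\exp(-\operatorname{tr}Y\Sigma^{-1}Y^*)$, and let $S=Y^*Y$. Transposes become conjugate transposes, and $e_{n,p}$ becomes $\sum_iE\log(\chi^2_{2(n-i+1)}/2)$.

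The divergence is now taken over Hermitian matrices. The score of $e^{sH}Y$ is $2(\operatorname{tr}HZ-p\operatorname{tr}H)$, so (2.1) holds with $\frac12\operatorname{div}$ in place of $\operatorname{div}$. Accordingly, Lemma 2.2 holds with $\kappa_{ab}$ averaged over the two directions

$$(e+e^*)/\sqrt2,\qquad \sqrt{-1}\,(e-e^*)/\sqrt2,\qquad\text{where }e=h_ah_b^*.\tag{5.1}$$

The complex Bartlett factor still satisfies $E\,BB^*=C_0$. Thus the proofs of Proposition 2.4 and Lemma 3.1 apply with unitary matrices in place of orthogonal ones.

Let $\mathcal G$ be any subgroup of $GL_p(\mathbb C)$ defined by complex polynomial equations. Write $V_\lambda$ for the irreducible polynomial representation of $GL_p(\mathbb C)$ with highest weight $\lambda_1\ge\dots\ge\lambda_p\ge0$. In this section, call $k$ *free* if $\mathcal G$ preserves a line in some $V_\lambda$ with $\lambda_k>\lambda_{k+1}$, and *tied* otherwise.

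**Theorem 5.1.** *In the complex Wishart model with $n\ge p$, let $\mathcal G$ be any complex algebraic subgroup of $GL_p(\mathbb C)$, and let $\mathcal G^{(1)}\subset\mathcal H\subset\mathcal G$. Under the Stein loss, the minimax risk among $\mathcal H$-invariant estimators is $R_c$, and a $\mathcal G$-invariant estimator attains it. It equals the unrestricted minimax risk if and only if every index is free.*

**Proof.** Adjoining the scalar matrices changes neither the free indices nor $\mathcal G^{(1)}$, so assume that $\mathcal G$ contains them. By Chevalley's theorem [6, Section 11.2], $\mathcal G$ is the stabilizer of a line $\mathbb Cv_0$ in a rational representation. After twisting by a power of the determinant, we may take this representation to be polynomial. Since scalars preserve the line, we may also take it to be homogeneous.

For each free $k$, choose a vector $v_k$ spanning a line as in the definition. Let $v$ be the tensor product of $v_0$ and these vectors. The stabilizer of $\mathbb Cv$ is again $\mathcal G$. Embed the representation in $(\mathbb C^p)^{\otimes N}\otimes\mathbb C^m$, with trivial action on the last factor.

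For a matrix $Y$ of full column rank, let $\psi$ be the unit vector in the direction of $(Y^{\otimes N}\otimes I_m)v$. Define the moment map $M(Y)$ by

$$\operatorname{tr}M(Y)H=\langle\psi,\hat H\psi\rangle,$$

where $\hat H$ is the sum of the actions of $H$ on the $N$ factors. Then $M\ge0$, and $M(OYA)=OM(Y)O^*$ for every isometry $O$ and every $A\in\mathcal G$. The derivatives $\partial_HM$ are bounded, and for Hermitian $H$,

$$\langle H,\partial_HM\rangle=2\big(\|\hat H\psi\|^2-\langle\psi,\hat H\psi\rangle^2\big)\ge0.\tag{5.2}$$

*Eigenvalues at tied indices.* We use the theorem of Mumford and Brion [13, Appendix; 2]. It states that, for invertible $X$, the ordered spectrum of $M(X)$ lies in the closure of the set of vectors $\lambda/r$ such that $v^{\otimes r}$ has a nonzero component in a copy of $V_\lambda$. Such a component spans a line preserved by $\mathcal G$. Hence $l_k=l_{k+1}$ everywhere when $k$ is tied.

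*Eigenvalues at free indices.* Let $G_\varepsilon=\operatorname{diag}(\varepsilon^{-w_i})G$ with $w_i=(N+1)^{p-i}$. For each factor $v_j$, consider the lexicographically largest weight in the span of its $GL_p(\mathbb C)$-orbit. Choose $G$ so that every $Gv_j$ has a nonzero component of that weight, as almost every $G$ does. This component is a highest weight vector, and it dominates $G_\varepsilon v_j$ as $\varepsilon\to0$.

Consequently the line through $G_\varepsilon v$ tends to a highest weight line, which all upper triangular matrices preserve. Its weight $\lambda$ is the sum of the weights of the factors, so $\lambda_k>\lambda_{k+1}$ for every free $k$. Therefore

$$M(TG_\varepsilon)\to\operatorname{diag}(\lambda)\qquad\text{for every }T\in\mathcal T.\tag{5.3}$$

The largest possible number of distinct eigenvalues of $M(X)$ is thus the number of runs. The number of distinct eigenvalues equals the rank of $(\operatorname{tr}M^{i+j})_{0\le i,j<p}$, whose entries are rational in the real and imaginary parts of $X$. This rank is maximal almost everywhere. Hence $l_k>l_{k+1}$ almost surely for every free $k$. The same holds for $M(Y)$, whose additional eigenvalues are zero.

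*Upper bound.* For free $k$, let $\Pi_k$ project onto the first $k$ eigenvectors of $M(Y)$. Its range lies in $Y\mathbb C^p$. Both directions in (5.1) have $\operatorname{tr}MH=0$, so (5.2) gives

$$(l_a-l_b)\kappa_{ab}=\|\hat e^*\psi\|^2+\|\hat e\psi\|^2\ge\|\hat e^*\psi\|^2-\|\hat e\psi\|^2=\operatorname{tr}M(ee^*-e^*e)=l_a-l_b.$$

Thus (2.3) holds, and the estimator (2.5) has risk at most $R_c$.

*Lower bound.* Fix $T$ and put $X=TG_\varepsilon$ with $\varepsilon$ small. Near $X$, the matrix $M$ has exactly one eigenvalue for each run. Let $W$ be the eigenspace for the run containing a tied index $k$. By (5.3), it converges to the coordinate subspace of that run.

Since the eigenvalue does not split, the compression of every $\partial_HM$ to $W$ is scalar. So (5.2) vanishes when $H$ is Hermitian, supported on $W$ and of trace zero. Then $\psi$ is an eigenvector of $\hat H$, and hence $X^{-1}e^{\sqrt{-1}H}X\in\mathcal G$. It follows that $X^{-1}SU(W)X\subset\mathcal G$.

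The group $SU(W)$ equals its own commutator subgroup and is transitive on the unit sphere of $W$. Condition (C) therefore holds for $\mathcal G^{(1)}$, and Lemma 3.1 applies. The last assertion follows as in Theorem 3.2. □

## 6. Concluding remarks

The linear span of any real matrix group is a matrix algebra. Theorem 3.2 therefore supplies an invariant minimax estimator for every group, connected or not, whose span has no tied index. Necessity of this condition has been proved only for groups containing the commutator subgroup of the units of their span.

We have not proved a real counterpart of Theorem 5.1 for all algebraic groups. The complex proof uses $\kappa_{ab}\ge1$ term by term, and case (b) of Lemma 2.3 shows that this inequality can fail over the reals. Admissibility of (2.5) among invariant estimators is also not claimed.

## References

[1] Y. Benoist, T. Kobayashi, Tempered reductive homogeneous spaces, J. Eur. Math. Soc. 17 (2015) 3015–3036; sequel, arXiv:1706.10131.

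[2] M. Brion, Sur l'image de l'application moment, in: Lecture Notes in Math., vol. 1296, Springer, 1987, pp. 177–192.

[3] D.K. Dey, C. Srinivasan, Estimation of a covariance matrix under Stein's loss, Ann. Statist. 13 (1985) 1581–1591.

[4] D. Gerard, P. Hoff, Equivariant minimax dominators of the MLE in the array normal model, J. Multivariate Anal. 137 (2015) 32–49.

[5] L.R. Haff, An identity for the Wishart distribution with applications, J. Multivariate Anal. 9 (1979) 531–544.

[6] J.E. Humphreys, Linear Algebraic Groups, Springer, 1975.

[7] W. James, C. Stein, Estimation with quadratic loss, in: Proc. Fourth Berkeley Symp. Math. Statist. Probab., vol. 1, 1961, pp. 361–379.

[8] J. Kiefer, Invariance, minimax sequential estimation, and continuous time processes, Ann. Math. Statist. 28 (1957) 573–601.

[9] S. Lang, Algebra, revised third ed., Springer, 2002.

[10] W.-L. Loh, Estimating covariance matrices, Ann. Statist. 19 (1991) 283–296.

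[11] A.W. Marshall, I. Olkin, B.C. Arnold, Inequalities: Theory of Majorization and Its Applications, second ed., Springer, 2011.

[12] Y. Maruyama, W.E. Strawderman, A Gaussian sequence approach for proving minimaxity: A review, arXiv:1810.02088.

[13] L. Ness, A stratification of the null cone via the moment map, with an appendix by D. Mumford, Amer. J. Math. 106 (1984) 1281–1329.

[14] C. Stein, Lectures on the theory of estimation of many parameters, J. Soviet Math. 34 (1986) 1373–1403.

[15] A. Takemura, An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population, Tsukuba J. Math. 8 (1984) 367–376.

[16] A. Takemura, Y. Sheena, Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix, J. Multivariate Anal. 94 (2005) 271–299.

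[17] H. Tsukuma, Minimax covariance estimation using commutator subgroup of lower triangular matrices, J. Multivariate Anal. 124 (2014) 333–344.

[18] H. Tsukuma, Minimax estimation of a normal covariance matrix with the partial Iwasawa decomposition, J. Multivariate Anal. 145 (2016) 190–207.

[19] H. Tsukuma, T. Kubokawa, Minimaxity in estimation of restricted and non-restricted scale parameter matrices, Ann. Inst. Statist. Math. 67 (2015) 261–285.
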